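# Sharp Separation Rates for Classifying Locally Stationary Time Series by Their Second-order Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two classes of locally stationary time series can be told apart when their time-varying autocovariances differ enough. Qian, Ding and Li (2025) gave a sufficient condition for this in terms of autoregressive features. We determine how large the difference must be, in the uniform norm, for all testing series to be labeled correctly. The result covers every moment order $q>2$, dependence exponent $\tau>1$ and smoothness $d\ge1$ in their model, and extends to $\tau>1/2$ when $q\ge4$. The upper and lower bounds agree up to logarithmic factors throughout, and up to constants when $q>3$ and the dependence is not too strong. They exhibit transitions at $q=3$ and $q=4$. Under slowly decaying dependence, the optimal exponent also depends on the number of training subjects, even when that number is fixed. A nearest-neighbor rule on one robustly estimated autocovariance attains the rates.

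**Key Words:** Autocovariance function; Heavy tails; Locally stationary time series; Minimax separation rate; Time series classification.

## 1 Introduction

In applications such as electroencephalography, a classifier is trained on a few long, nonstationary recordings. The classes may differ only in how serial dependence evolves, and possibly only over a short period. We ask how small that difference can be before reliable classification becomes impossible.

Frequency-domain classifiers for such data were developed by Huang et al. (2004), Sakiyama and Taniguchi (2004), and Fryzlewicz and Ombao (2009). The work closest to ours is Qian, Ding and Li (2025), hereafter QDL. Building on the autoregressive (AR) approximation of Ding and Zhou (2023), they threshold the range of estimated AR coefficient functions. Their Theorem 2 bounds the error of this feature and gives a sufficient condition for separation, from which their Corollary 1 deduces consistency. Ding, Qian and Wang (2026) extend the method to multivariate series, with estimation bounds under geometric dependence and more than four moments. Optimal rates are known for related problems with independent observations (Gerber and Polyanskiy, 2022), and Meng and Reiß (2026) obtain fast excess-risk rates for Ornstein–Uhlenbeck paths. We know of no classification lower bound in the model of QDL.

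That model has three parameters. The series have $q$ moments, their physical dependence at lag $j$ is $O(j^{-\tau})$, and their autocovariances $\gamma_g(t,j)$, $g=1,2$, have $d$ derivatives in time. We measure separation by
$$\Delta=\sup_{t\in[0,1],\,j\ge0}|\gamma_1(t,j)-\gamma_2(t,j)|.$$
Put $s=\min(q,4)$, $\theta=1-2/s$, $\omega=\tau-1/2$, and
$$\beta=\begin{cases} d/(2d+1),& q\ge4,\\ d\theta/(d-1+3\theta),&3<q<4,\\ \theta,&2<q\le3.\end{cases}\tag{1}$$
Suppose all series have length $n$, there are $N$ training series per class, and the number of testing series is fixed. Our main result, Theorem 2, shows that the critical separation is, up to logarithms, $n^{-\beta_N}$, where
$$\beta_N=\min\Big\{\beta,\ \frac{d\omega}{d+\omega+1/(Nq)}\Big\}.\tag{2}$$
The theorem also allows different training and testing lengths, and polynomially many testing series.

This improves the guarantee of QDL in both scope and rate. By Theorem 3, a gap between their population features forces a gap in $\Delta$ of at least the same order. Their condition requires a gap much larger than $n^{-1/\{2+2/d+1/(\tau-2)\}}$, and allows a vanishing gap only if $\tau>2$. For $q\ge4$ we need only the order $(\log n/n)^{1/(2+1/d)}$ as soon as $\tau>1+1/(2dNq)$, and this order is optimal. Our classifier needs no lower bound on covariance eigenvalues.

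We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable and $|\cdot|_p$ for a vector norm. Constants $C,c>0$ may change between occurrences. They depend on the fixed parameters of the statement at hand, but not on the series lengths or the generating mechanisms.

Section 2 describes the classifier, Section 3 states the results, and the Appendix contains the proofs.

## 2 Feature Construction and Classification

### 2.1 Feature construction based on multiscale clipping

Consider one centered series $(z_i)_{i=1}^n$. Large values of $z_iz_{i+j}$ are rare, so their contribution cannot be estimated in a short window. However, local stationarity forces that contribution to vary slowly. We therefore split the product into layers and use wider windows for the higher layers.

Take $h\in(0,1]$ and an integer $\ell\ge1$ with
$$\sqrt n\,h\ge6d\ell.\tag{3}$$
For $0\le k\le K=\lfloor\log_2(1/h)\rfloor$, set
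$$h_k=2^kh,\quad \ell_k=(k+1)\ell,\quad M_k=\Big\lfloor\frac{nh_k}{3d\ell_k}\Big\rfloor,\quad \lambda_k=\Big(\frac{nh_k^3}{\ell_k}\Big)^{1/s}.$$
Then $M_k\ge\sqrt n$ and $1\le\lambda_k/\lambda_{k-1}\le3$. Let $[x]_\lambda=\max\{-\lambda,\min(x,\lambda)\}$ and $\Pi_\lambda(x,y)=[x]_\lambda[y]_\lambda$. The layers are
$$F_0=\Pi_{\lambda_0},\qquad F_k=\Pi_{\lambda_k}-\Pi_{\lambda_{k-1}}\quad(k\ge1).$$

Given $t$ and $k$, choose by any fixed convention $3d\ell_kM_k$ consecutive indices in $\{1,\dots,n\}$, one of which is within distance one of $nt$. If $i_0$ is the first, define the blocks
$$I_{u,r}=i_0+3M_k\{(r-1)\ell_k+u-1\}+\{0,\dots,M_k-1\},\qquad 1\le u\le\ell_k,\ 1\le r\le d.$$
Group $u$ consists of the $d$ blocks $I_{u,1},\dots,I_{u,d}$. Its weights are determined by
$$\sum_{r=1}^d\frac{w_{u,r}}{M_k}\sum_{i\in I_{u,r}}P(i/n)=P(t)\quad\text{for all polynomials }P\text{ of degree less than }d.\tag{4}$$
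Appendix S2 shows that they exist and are bounded. For $0\le j\le\sqrt n$, the feature is
$$\widehat\gamma(t,j)=\sum_{k=0}^K\operatorname*{median}_{1\le u\le\ell_k}U_{k,u},\qquad U_{k,u}=\sum_{r=1}^d\frac{w_{u,r}}{M_k}\sum_{i\in I_{u,r}}F_k(z_i,z_{i+j}).\tag{5}$$
For $j>\sqrt n$ we put $\widehat\gamma(t,j)=0$.

### 2.2 Nearest-neighbor classification

Suppose the classes have $N_1,N_2\ge N$ training series, each of length at least $n$. There are $N_3$ testing series, each of length at least $m$. We apply (5) to each series with its own length. Training series use
$$\ell=\lceil\log n\rceil,\qquad h=\max\big\{(\ell/n)^{\beta/d},\ (\ell/n)^{\omega/\{d+\omega+1/(Nq)\}}\big\},\tag{6}$$
and testing series use
$$\ell'=\lceil\log(eN_3)\rceil,\qquad h'=\max\big\{(\ell'/m)^{\beta/d},\ \{N_3^{1/q}(\ell'/m)^\omega\}^{1/(d+\omega)}\big\}.\tag{7}$$

**Algorithm 1.**

1. Take $N$ training series from each class and compute their features $\widehat\gamma^x_1,\dots,\widehat\gamma^x_N$ and $\widehat\gamma^y_1,\dots,\widehat\gamma^y_N$.
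2. Over $t\in\{1/n,\dots,1\}$ and $0\le j\le\sqrt n$, find a maximizer $(\hat t,\hat\jmath)$ of the margin
$$\min_{1\le k_1,k_2\le N}|\widehat\gamma^x_{k_1}(t,j)-\widehat\gamma^y_{k_2}(t,j)|.$$
3. Give each testing series the label of the one among these $2N$ series whose feature at $(\hat t,\hat\jmath)$ is closest to its own.

The rule uses $d,q,\tau$. It does not use $\Delta$ or the constants in the model.

### 2.3 Comparison with earlier methods

The feature of QDL records how much an AR coefficient varies, but not when. Its population value is the same for two classes with $\gamma_2(t,\cdot)=\gamma_1(1-t,\cdot)$, and correlation-stationary classes require a separate procedure. Algorithm 1 covers both cases.

Clipping and median-of-means are classical (Nemirovsky and Yudin, 1983). Local median-of-means estimators appear in Ben-Hamou and Guyader (2023) and Lovas and Tukora (2026). The exponent $\theta$ is the known one for estimating a mean with $q/2<2$ moments (Devroye et al., 2016).

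Two further devices are needed here. The first is to match window widths to clipping levels. The second is the margin in Step 2, which can be falsely large only if all $N$ series of one class are inaccurate at the same time point. This produces the term $1/(Nq)$ in (2).

## 3 Theoretical Analysis

### 3.1 Locally stationary time series and feature accuracy

We use the physical representation of Wu (2005). A series of length $n$ is $z_i=G(i/n,\mathcal F_i)$, where $\mathcal F_i=(\dots,\xi_{i-1},\xi_i)$ and the $\xi_i$ are i.i.d. Let $\mathcal F_{0,j}$ be $\mathcal F_0$ with $\xi_{-j}$ replaced by an independent copy, and set
$$\gamma(t,j)=\operatorname{Cov}\{G(t,\mathcal F_0),G(t,\mathcal F_j)\},\qquad\delta(j,q)=\sup_t\|G(t,\mathcal F_0)-G(t,\mathcal F_{0,j})\|_q.$$

**Definition 1.** The class $\mathcal G=\mathcal G(d,q,\tau,L)$ consists of the mechanisms with $\mathbb EG(t,\mathcal F_0)=0$ and $\gamma(\cdot,j)\in C^d[0,1]$ such that, for all $t,t'$,
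$$\|G(t,\mathcal F_0)\|_q\le L,\qquad\|G(t,\mathcal F_0)-G(t',\mathcal F_0)\|_q\le L|t-t'|,$$
$$\delta(j,q)\le Lj^{-\tau}\ \ (j\ge1),\qquad|\partial_t^d\gamma(t,j)|\le L\ \ (j\ge0).$$

These are the conditions of QDL without their eigenvalue bound. We state explicitly that smoothness is uniform in the lag, as their sieve approximation also requires.

**Assumption 1.** The number $d\ge1$ is an integer. Either $q>2$ and $\tau>1$, or $q\ge4$ and $\tau>1/2$.

For a series of length $n$, define
$$v=\Big(\frac{\ell}{nh}\Big)^\omega,\qquad a_k=\Big(\frac{\ell_k}n\Big)^\theta h_k^{1-3\theta},\qquad \mathcal E=h^d+\sum_{k=0}^Ka_k+v\Big\{1+\mathbb I(\tau\le1)\log\frac{nh}\ell\Big\}.$$

**Theorem 1.** *Suppose Assumption 1 and (3) hold, $G\in\mathcal G$, and $\nu\ge1$ is fixed. For every interval $T\subset[0,1]$ of length at most $h$, there is a function $W_T\ge0$ of the innovations with $\|W_T\|_q\le Cv$ such that, for each $t\in T$ and $j\ge0$,*
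$$\mathbb P\big\{|\widehat\gamma(t,j)-\gamma(t,j)|>C(\mathcal E+W_T+W_T^2)\big\}\le2e^{-\nu\ell}.$$
*Moreover, $|\gamma(t,j)|\le C\mathcal E$ for all $t$ and $j>\sqrt n$.*

The proof is in Appendix S2. The only part of the error with a polynomial tail is $W_T$, and it is shared by all lags and all $t\in T$. Searching over lags therefore costs only a logarithm.

### 3.2 Optimal guarantees for classification

**Assumption 2.** The training and testing series are independent. Each series of class $g$ is generated by some member of $\mathcal G$ with autocovariance function $\gamma_g$.

Subjects in one class thus need to share only their second-order characteristics. Let $\Lambda_n=1$ if $q>3$ and $\Lambda_n=\log^2n$ otherwise. Define
$$\varepsilon^\pm_{\rm tr}=\Lambda_n^{\pm1}\Big(\frac{\log n}n\Big)^\beta+(\log n)^{\pm(\omega+1)}\,n^{-d\omega/\{d+\omega+1/(Nq)\}},\tag{8}$$
$$\varepsilon^\pm_{\rm te}=\Lambda_m^{\pm1}\Big(\frac{\log(eN_3)}m\Big)^\beta+(\log m)^{\pm(\omega+1)}\big(N_3^{1/q}m^{-\omega}\big)^{d/(d+\omega)}.\tag{9}$$

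**Theorem 2.** *Suppose Assumption 1 holds. Fix $N\ge1$ and $0\le\iota<q\omega$, and let $1\le N_3\le m^\iota$.*

*(a) Suppose Assumption 2 holds and $N_1,N_2\ge N$. For every $\alpha\in(0,1)$ there is $C$ such that, if $n,m\ge C$ and*
$$\Delta\ge C(\varepsilon^+_{\rm tr}+\varepsilon^+_{\rm te}),$$
*then Algorithm 1 labels all $N_3$ testing series correctly with probability at least $1-\alpha$.*

*(b) Suppose $N_1,N_2\le N$, and the training and testing lengths equal $n$ and $m$. There is $c>0$ such that the following holds for all large $n,m$. For any classifier, including one that uses all series jointly, there are class mechanisms $G_1,G_2\in\mathcal G$ with*
$$\Delta\ge c(\varepsilon^-_{\rm tr}+\varepsilon^-_{\rm te})$$
*and a choice of testing labels for which it makes an error with probability at least $1/7$.*

The two parts are proved in Appendices S3 and S4. When the second terms of (8) and (9) are polynomially smaller than the first, the bounds match up to constants.

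**Corollary 1.** *In the setting of Theorem 2(a), the probability of any misclassification tends to zero whenever $n,m\to\infty$ and $\Delta/(\varepsilon^+_{\rm tr}+\varepsilon^+_{\rm te})\to\infty$. Suppose further that $N_1,N_2$ are fixed, $q>3$, and*
$$\min\Big\{\frac{d\omega}{d+\omega+1/(Nq)},\ \frac{d(\omega-\iota/q)}{d+\omega}\Big\}>\beta.\tag{10}$$
*Then the critical separation is exactly of order*
$$\Big(\frac{\log n}n\Big)^\beta+\Big(\frac{\log(eN_3)}m\Big)^\beta.$$

For the lower bound, apply Theorem 2(b) with $\max(N_1,N_2)$ in place of $N$. When $q\ge4$, condition (10) reads $\tau>1+1/(2dNq)$ and $\iota<2dq(\tau-1)/(2d+1)$.

Training and testing play different roles. The training series must locate the difference, which costs $\log n$, while one testing series has to be accurate only at the selected point.

The number of subjects can change the exponent. Take $d=1$, $q=4$, $\tau=1.05$, $m=n$ and fixed $N_3$. The optimal exponents for one, two and three subjects per class are $11/36$, $22/67$ and $1/3$. Slowly decaying dependence can imitate a class difference somewhere in one recording, but is less likely to do so at the same place in several.

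### 3.3 Consequences for autoregressive features

Let $\Gamma^b(t)=(\gamma(t,|i-j|))_{i,j\le b}$ and $\boldsymbol\gamma^b(t)=(\gamma(t,j))_{j=1}^b$. As in QDL, suppose now that
$$\tau>1,\qquad\lambda_{\min}\{\Gamma^b(t)\}\ge\kappa>0\quad\text{for all }t,b.\tag{11}$$
Their population features are $D^*(j)=\sup_{t,t'}|\phi_j(t)-\phi_j(t')|$, where $\boldsymbol\phi(t)=\Gamma^b(t)^{-1}\boldsymbol\gamma^b(t)$. Their aggregated feature $S^*$ is a maximum of $D^*(j)$ over a set of lags.

Let $\varepsilon_n^\pm$ denote (8) with $N=1$. From one series, form $\widehat\Gamma^b$ and $\widehat{\boldsymbol\gamma}^b$ using (5) and (6) with $N=1$. In the manner of the Dantzig selector (Candès and Tao, 2007), take
$$\widehat{\boldsymbol\phi}(t)\in\arg\min_{\boldsymbol x\in\mathbb R^b}\big\{|\widehat\Gamma^b(t)\boldsymbol x-\widehat{\boldsymbol\gamma}^b(t)|_\infty+\varepsilon_n^+|\boldsymbol x|_1\big\}.\tag{12}$$
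Let $\widehat D(j)=\max_{t,t'}|\widehat\phi_j(t)-\widehat\phi_j(t')|$, with $t,t'\in\{1/n,\dots,1\}$.

**Theorem 3.** *Consider mechanisms in $\mathcal G$ satisfying Assumption 1 and (11). The following hold uniformly in $b\ge1$.*

*(a) For two classes, $\max_{j\le b}|D_1^*(j)-D_2^*(j)|\le C\Delta$.*

*(b) For one series of length $n$, $\max_{j\le b}|\widehat D(j)-D^*(j)|=O_{\mathbb P}(\varepsilon_n^+)$.*

*(c) If $\kappa$ is small enough and $n$ is large, every estimator of $D^*(1)$ from one series errs by at least $c\varepsilon_n^-$ with probability at least $1/4$ under some such mechanism.*

The proof is in Appendix S5. To compare with QDL, give both classes the same length, order $b$, set of lags, and orthonormal sieve of size $\mathsf c$. Their basis constants satisfy $\xi_{\mathsf c}\ge1$ and $\zeta_{\mathsf c}\ge\sqrt{\mathsf c}$. The conditions of their Theorem 2(b) serve to make $|S_1^*-S_2^*|$ dominate a quantity
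$$\Psi\ge b^{2-\tau}+\mathsf c\sqrt{b/n}+\mathsf c^{-d}.$$
For $\tau>2$, this gives $b\ge\Psi^{-1/(\tau-2)}$ and $\mathsf c\ge\Psi^{-1/d}$, hence $\Psi\ge n^{-1/\{2+2/d+1/(\tau-2)\}}$. By part (a), $\Delta\ge c|S_1^*-S_2^*|$. Thus for $q\ge4$, Corollary 1 covers every such gap and also polynomially smaller ones. For example, with $d=2$ and $\tau=3$ the exponent improves from $1/4$ to the optimal $2/5$.

The error bound in their Theorem 2(a) is at best of order $n^{-d/(2d+2)}$ and grows with $b$. Parts (b) and (c) give the optimal exponent, with no dependence on $b$. Part (c) also shows that the order $n^{-d/(2d+2)}$ cannot hold uniformly for $q$ near 2, which is why we compare at $q\ge4$. The estimation rate $(\log n/n)^{d/(2d+1)}$ for AR coefficients was obtained earlier by Ding and Zhou (2020, Corollary 3.8 of the arXiv version) under $q>4$ and $\tau>10$. Here $q\ge4$ and $\tau>9/8$ suffice.

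Some questions remain open. Logarithmic gaps remain when $q\le3$ or (10) fails. For unbalanced samples with slow dependence decay, Theorem 2 only places the training exponent between those for $\min(N_1,N_2)$ and $\max(N_1,N_2)$. We have not studied data-driven tuning or numerical performance.

## Appendix: Proofs

### S1 Preliminaries

We use the projection and finite-dependence techniques of Wu (2005) and Liu, Xiao and Wu (2013). Let $\mathcal P_l=\mathbb E(\cdot\mid\mathcal F_l)-\mathbb E(\cdot\mid\mathcal F_{l-1})$. If $Y^{(l)}$ is $Y$ with $\xi_l$ resampled, Jensen's inequality gives $\|\mathcal P_lY\|_2\le\|Y-Y^{(l)}\|_2$.

Put $\delta_l=(1+l)^{-\tau}$ for $l\ge0$ and $\delta_l=0$ otherwise. Orthogonality of the projections gives
$$|\gamma(t,j)|\le C\sum_l\delta_l\delta_{l+j}\le\begin{cases}C(1+j)^{-\tau},&\tau>1,\\C(1+j)^{-2\omega}\log(2+j),&\tau\le1.\end{cases}\tag{S1}$$
Suppose $\|\mathcal P_lY_i\|_2\le B(\delta_{i-l}+\delta_{i+j-l})$, and $I$ consists of $M\ge2$ consecutive integers. Then $\operatorname{Var}(\sum_{i\in I}Y_i)\le4B^2\sum_{i,i'\in I}\sum_l\delta_l\delta_{l+|i-i'|}$. Hence
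$$\Big\|\frac1M\sum_{i\in I}(Y_i-\mathbb EY_i)\Big\|_2\le\begin{cases}CBM^{-1/2},&\tau>1,\\CBM^{-\omega}\log M,&\tau\le1.\end{cases}\tag{S2}$$
The martingale $\mathbb E(z_i\mid\xi_{i-l},\dots,\xi_i)$, indexed by $l$, has increments of $L_q$ norm at most $\delta(l,q)$. Burkholder's inequality yields
$$\|z_i-\mathbb E(z_i\mid\xi_{i-M},\dots,\xi_i)\|_q\le C\Big(\sum_{l>M}l^{-2\tau}\Big)^{1/2}\le CM^{-\omega}.\tag{S3}$$

### S2 Proof of Theorem 1

The definitions and $h\ge n^{-1/2}$ give
$$a_k=\lambda_k^{2-s}h_k\asymp\lambda_k^{2-s/2}M_k^{-1/2},\qquad a_k\ge n^{-1/2}.\tag{S4}$$
For $j>\sqrt n$, both claims follow from (S1), (S4) and $\sqrt n\le nh/\ell\le n$. Fix $j\le\sqrt n$ and $t\in T$.

**Step 1: the weights.** Measure time from the start of $I_{u,1}$ in units of $3\ell_kM_k$. The average of a polynomial $P$ over $I_{u,r}$ is then $(\mathcal AP)(r-1)$, where $\mathcal AP(x)=\mathbb EP(x+Y)$ for a random variable $Y\in[0,1]$.

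On polynomials of degree less than $d$, the matrix of $\mathcal A$ in the monomial basis is triangular, with unit diagonal and bounded entries. So $P\mapsto(\mathcal AP(0),\dots,\mathcal AP(d-1))$ has an inverse bounded in terms of $d$. The coordinate of $nt$ is at most $d+1$ in absolute value. Therefore (4) has a unique solution, with $\sum_rw_{u,r}=1$ and $|w_{u,r}|\le C$.

**Step 2: the bias.** Since clipping is 1-Lipschitz,
$$|F_k(x,y)-F_k(x',y')|\le2|x-x'|(|y|\wedge\lambda_k)+2(|x'|\wedge\lambda_k)|y-y'|.\tag{S5}$$
Let $\bar\Pi_\lambda(x,y)=xy-\Pi_\lambda(x,y)$ and $X=\max(|x|,|y|,|x'|,|y'|)$. Then
$$|\bar\Pi_\lambda(x,y)|\le X^2\mathbb I(X>\lambda),$$
$$|\bar\Pi_\lambda(x,y)-\bar\Pi_\lambda(x',y')|\le2(|x-x'|+|y-y'|)X\,\mathbb I(X>\lambda).$$
If $\|X\|_s\le C$, both $\mathbb EX^2\mathbb I(X>\lambda)$ and $\|X\mathbb I(X>\lambda)\|_{s/(s-1)}$ are at most $C\lambda^{2-s}$. By Hölder's inequality and Definition 1, the function $r_k(t)=\mathbb E\bar\Pi_{\lambda_k}\{G(t,\mathcal F_0),G(t,\mathcal F_j)\}$ satisfies
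$$|r_k(t)|\le C\lambda_k^{2-s},\qquad|r_k(t)-r_k(t')|\le C\lambda_k^{2-s}|t-t'|.\tag{S6}$$

Put $\mu_k(t)=\mathbb EF_k\{G(t,\mathcal F_0),G(t,\mathcal F_j)\}$. Then $\mu_0=\gamma(\cdot,j)-r_0$, and $\mu_k=r_{k-1}-r_k$ for $k\ge1$. Since $h_K>1/2$,
$$\Big|\gamma(t,j)-\sum_{k=0}^K\mu_k(t)\Big|=|r_K(t)|\le Ca_K.\tag{S7}$$
By (S5) and (S4), $|\mathbb EF_k(z_i,z_{i+j})-\mu_k(i/n)|\le Cj/n\le Ca_k$. All indices used at level $k$ satisfy $|i/n-t|\le h_k$. Apply (4) to the Taylor polynomial of $\gamma(\cdot,j)$, and apply (S6) to the remaining terms. This gives
$$|\mathbb EU_{k,u}-\mu_k(t)|\le C\{a_k+\mathbb I(k=0)h^d\}.\tag{S8}$$

**Step 3: the variance.** Let $\bar s=2s/(s-2)\ge s$. Then $1/s+1/\bar s=1/2$ and $\||z_i|\wedge\lambda\|_{\bar s}\le C\lambda^{2-s/2}$. By (S5) and Hölder's inequality, (S2) applies to $Y_i=F_k(z_i,z_{i+j})$ with $B=C\lambda_k^{2-s/2}$. When $\tau\le1$ we have $s=4$, so $B=C$. Together with (S4) and (S8),
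$$\mathbb E|U_{k,u}-\mu_k(t)|\le C\mathcal E_k,\tag{S9}$$
where
$$\mathcal E_k=a_k+\mathbb I(k=0)h^d+M_k^{-\omega}\{1+\mathbb I(\tau\le1)\log M_k\}.$$
As $M_k\asymp2^knh/\{(k+1)\ell\}$, we have $\sum_k\mathcal E_k\le C\mathcal E$ and $\sum_kM_k^{-\omega}\le Cv$.

**Step 4: the medians.** Fix $k$. Let $\tilde z_i=\mathbb E(z_i\mid\xi_{i-M_k},\dots,\xi_i)$, and let $\widetilde U_u$ be $U_{k,u}$ computed from $\tilde z$. Define
$$\mathcal J_u=\bigcup_r\{I_{u,r}\cup(I_{u,r}+M_k)\},\quad R_u^2=\frac1{M_k}\sum_{i\in\mathcal J_u}(z_i-\tilde z_i)^2,\quad V_u^2=\frac1{M_k}\sum_{i\in\mathcal J_u}\tilde z_i^2.$$
Because $j\le M_k$, inequality (S5) and Cauchy–Schwarz give
$$|U_{k,u}-\widetilde U_u|\le CR_u(V_u+R_u).\tag{S10}$$
Here $\|V_u\|_2\le C$, and $\|R_u\|_2\le CM_k^{-\omega}$ by (S3). So (S9) also holds for $\widetilde U_u$.

Block starts are $3M_k$ apart, so the pairs $(\widetilde U_u,V_u)$ depend on disjoint sets of innovations and are independent. Call $u$ bad if $|\widetilde U_u-\mu_k(t)|>C\mathcal E_k$ or $V_u>C$. By Markov's inequality, we can choose $C$ so that this has probability at most $p_0=(2e^\nu)^{-4}$. The probability of at least $\ell_k/4$ bad groups is at most $2^{\ell_k}p_0^{\ell_k/4}=e^{-\nu\ell_k}$.

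Next set
$$W_{T,k}^2=\frac1{\ell_kM_k}\sum_{1\le i\le n:\ \operatorname{dist}(i/n,T)\le h_k}(z_i-\tilde z_i)^2.$$
This depends on neither $t$ nor $j$. The sum has $O(\ell_kM_k)$ terms, so (S3) and Minkowski's inequality give $\|W_{T,k}\|_q\le CM_k^{-\omega}$. The sets $\mathcal J_u$ are disjoint, so $\sum_uR_u^2\le\ell_kW_{T,k}^2$. Thus fewer than $\ell_k/4$ groups have $R_u>2W_{T,k}$.

By (S10), with probability at least $1-e^{-\nu\ell_k}$, more than half of the groups satisfy
$$|U_{k,u}-\mu_k(t)|\le C(\mathcal E_k+W_{T,k}+W_{T,k}^2).$$
The median then satisfies the same bound. Put $W_T=\sum_kW_{T,k}$, sum over $k$, and use (S7). The failure probability is at most $\sum_ke^{-\nu(k+1)\ell}\le2e^{-\nu\ell}$. ∎

### S3 Proof of Theorem 2(a)

**Tuning.** We have $h,h'\to0$. Since $\beta/d\le1/3$, condition (3) holds for all series when $n,m$ are large. For fixed $(h,\ell)$, a longer series has smaller $v$ and, up to a constant factor, smaller $\mathcal E$. It suffices to bound these at lengths $n$ and $m$.

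If $q>3$, then $3\theta>1$, and
$$\sum_ka_k\le C(\ell/n)^\theta h^{1-3\theta}\le C(\ell/n)^{\theta-\beta(3\theta-1)/d}=C(\ell/n)^\beta.$$
If $q\le3$, the sum is at most $(K+1)^2(\ell/n)^\theta\le C\Lambda_n(\ell/n)^\beta$.

Let $h_*$ be the second entry of the maximum in (6). Then $v\le\{\ell/(nh_*)\}^\omega=h_*^{d+1/(Nq)}$ and $h_*^d\le\ell^\omega n^{-d\omega/\{d+\omega+1/(Nq)\}}$. The same computations apply to (7). With primes marking testing quantities, we obtain
$$\mathcal E\le C\varepsilon^+_{\rm tr},\quad v\le h^{d+1/(Nq)},\qquad\mathcal E'\le C\varepsilon^+_{\rm te},\quad v'\le(h')^dN_3^{-1/q}.\tag{S11}$$
Fix $\nu\ge2$ with $2e^{-\nu}\le\alpha/4$.

**Training.** Each $\gamma_g(\cdot,j)$ is $2L^2$-Lipschitz, and Theorem 1 bounds it for $j>\sqrt n$. Hence the search grid contains a nonrandom point $(t^*,j^*)$ at which $|\gamma_1-\gamma_2|\ge\Delta-C\varepsilon^+_{\rm tr}$.

The error bound of Theorem 1 holds at every grid point for all $2N$ series, except with probability at most $4Nn(\sqrt n+1)n^{-2}\le\alpha/4$.

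Partition $[0,1]$ into $\lceil1/h\rceil$ intervals of length at most $h$. Call a series irregular on $T$ if $W_T>Ah^d$, where $A$ is a large constant. By (S11) and Markov's inequality, this has probability at most $(C/A)^qh^{1/N}$. By independence, the probability that all $N$ series of some class are irregular on a common interval is at most
$$2\lceil1/h\rceil(C/A)^{Nq}h\le4(C/A)^{Nq}.$$
The probability that some series is irregular on the interval containing $t^*$ is at most $2N(C/A)^q$. Choose $A$ so that these two bounds sum to at most $\alpha/4$.

For large $n$ we have $Ah^d\le1$. Thus, with probability at least $1-\alpha/2$:

- at $(t^*,j^*)$, all $2N$ features have error at most $C\varepsilon^+_{\rm tr}$;
- at every grid point, at least one feature from each class has error at most $C\varepsilon^+_{\rm tr}$.

**Testing.** Condition on the training series and apply Theorem 1 at $(\hat t,\hat\jmath)$. By (S11), all testing features there have error at most $C\varepsilon^+_{\rm te}$, except with probability at most
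$$N_3\{2e^{-\nu\ell'}+(C/A)^q/N_3\}\le2e^{-\nu}+(C/A)^q\le\alpha/2.$$

Let $\epsilon=C(\varepsilon^+_{\rm tr}+\varepsilon^+_{\rm te})$ dominate all these errors. The margin at $(t^*,j^*)$ is at least $\Delta-3\epsilon$, so the margin at $(\hat t,\hat\jmath)$ is too. A testing feature is within $2\epsilon$ of an accurate training feature of its own class. It is therefore at least $\Delta-5\epsilon$ from every training feature of the other class. All labels are correct if $\Delta>7\epsilon$. ∎

### S4 Proof of Theorem 2(b)

We use the second-moment method for mixtures (Ingster and Suslina, 2003) and a reduction to goodness-of-fit testing, as in Gerber and Polyanskiy (2022). The main task is to construct hard instances inside $\mathcal G$.

**Lemma S1.** *Let $2\le M\le n/2$ be an integer, $h=M/n$, $J=\lfloor n/(2M)\rfloor$ and $H\ge2$. Choose $a,p$ in one of two ways:*

*(i) $0<p\le1$, $0<a\le h$, $ap^{1-2/q}\le h^d$ and $2Mpa^2\le\log H$;*

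*(ii) $p=1$ and $a=\min\{h^d,\ H^{1/q}M^{-\omega}/\sqrt{\log H}\}$.*

*Put $\sigma=ap^{1-2/q}$. There are $G^{(0)},\dots,G^{(J)}\in\mathcal G$ such that the separation between $G^{(0)}$ and each other $G^{(k)}$ is at least $c\sigma$. Their matrices $\Gamma^b(t)$ have eigenvalues bounded below by a positive constant depending only on $d,q,\tau,L$.*

*Moreover, the law $P_k$ of a series of length $n$ from $G^{(k)}$ is the image of a law $Q_k$ under a map not depending on $k$. The ratios $L_k=dQ_k/dQ_0$, $1\le k\le J$, are independent under $Q_0$, and $\mathbb E_0L_k^2\le H$.*

**Proof.** *Construction.* Let $\xi_i=(\eta_i,\zeta_i,U_i,V_i,B_i)$ have independent entries. The first four are standard normal and $B_i$ is Bernoulli($p$). This vector can be encoded in one real variable.

Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$ with maximum one. Set $\psi_k(t)=\psi(t/h-2k+1)$, which is supported in $T_k=[(2k-1)h,2kh]$. With $w(x)=\sqrt2\sin(\pi x)\mathbb I(0\le x\le1)$, define for $t\in T_k$
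$$Z_{k,i}(t)=M^{-1/2}\sum_{l=1}^{2M}w(t/h-2k+2-l/M)\,\zeta_{i-l}.$$
The range of $l$ includes every integer with a nonzero weight. The values of $2\sin^2$ at $M$ equally spaced points of a period sum to $M$, so $Z_{k,i}(t)$ is standard normal.

Along the observed series, $Z_{k,i}(i/n)$ is the same variable for all $i/n\in T_k$, namely
$$Z_k=M^{-1/2}\sum_{i'}w(i'/M-2k+2)\zeta_{i'}.$$
The $Z_k$ involve disjoint sets of innovations and are independent.

In case (i), let $f\equiv0$. In case (ii), choose $u\ge0$ with $\mathbb P(Z_1\ge u)=1/H$ and let
$$f(z)=\min\{1,\ (1+(1+u)(z-u))_+\}.$$
With $\psi_0=0$, define for $0\le k\le J$
$$\rho_i(t)=a\psi_k(t)+a\sum_{1\le k'\le J,\ k'\ne k}\psi_{k'}(t)f\{Z_{k',i}(t)\},$$
$$G^{(k)}(t,\mathcal F_i)=\eta_i+p^{-1/q}\Big[B_iU_i+B_{i-1}\Big\{\rho_i(t)U_{i-1}+\sqrt{1-\rho_i(t)^2}\,V_{i-1}\Big\}\Big].$$
Note that $0\le\rho_i(t)\le a\le1/2$. Under $G^{(k)}$ there is a fixed bump on $T_k$. In case (ii), dependence also produces an identical bump on each other interval with probability $1/H$.

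*Autocovariances.* The mechanisms are centered and have bounded $L_q$ norm. With $\bar f=\mathbb Ef(Z_1)$,
$$\gamma(t,0)=1+2p^{1-2/q},\quad\gamma(t,1)=\sigma\Big\{\psi_k(t)+\bar f\sum_{k'\ne k}\psi_{k'}(t)\Big\},\quad\gamma(t,j)=0\ \ (j\ge2).\tag{S12}$$
The $d$th derivatives are bounded because $\sigma\le h^d$. The separation is $\sigma(1-\bar f)\ge\sigma\,\mathbb P(Z_1\le-1)$. The term $\eta_i$ ensures $\Gamma^b(t)\succeq I$.

*Continuity and dependence.* For jointly normal standard variables $Z,Z'$, we claim that
$$\|f(Z)-f(Z')\|_q\le CH^{-1/q}\sqrt{\log H}\,\|Z-Z'\|_2.\tag{S13}$$
Only case (ii) needs proof. Let $y=1/(1+u)$. On $[u,u+y]$, the normal density increases by a factor of at most $e$ under a shift by $-y$. Hence $\mathbb P(u-y<Z<u)\le e/H$. Since $u\le\sqrt{2\log H}$, we get $\|f'(Z)\|_q\le CH^{-1/q}\sqrt{\log H}$.

Now use the Maurey–Pisier rotation (Pisier, 1986). Write $Z'=Z(\vartheta)$, where $Z(x)=Z\cos x+Y\sin x$, the variable $Y$ is an independent standard normal, and $0\le\vartheta\le(\pi/2)\|Z-Z'\|_2$. The derivative of $Z(x)$ is standard normal and independent of $Z(x)$. Integrating along the path gives $\|f(Z)-f(Z')\|_q\le C\vartheta\|f'(Z)\|_q$, which proves (S13).

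On $T_k$ we have $\|Z_{k,i}(t)-Z_{k,i}(t')\|_2\le C|t-t'|/h$. The factor in (S13) is bounded, and $\rho_i$ vanishes outside the interiors of the $T_k$. So $\rho_i$ is Lipschitz in $L_q$ with constant $Ca/h\le C$. Since $\zeta$ is independent of $(B,U,V)$ and $\rho_i\le1/2$, the mechanism $G^{(k)}$ is also Lipschitz in $L_q$ with a bounded constant.

For $l\ge2$, we have $\delta(l,q)=0$ in case (i). In case (ii), resampling $\zeta_{i-l}$ changes $Z_{k,i}(t)$ by at most $2M^{-1/2}$ in $L_2$. By (S13),
$$\delta(l,q)\le CaH^{-1/q}\sqrt{\log H}\,M^{-1/2}\mathbb I(l\le2M)\le CM^{-\tau}\mathbb I(l\le2M)\le Cl^{-\tau}.$$
Multiplying all mechanisms by a small constant depending on $d,q,\tau,L$ now puts them in $\mathcal G$.

*Likelihood ratios.* In case (i), put $\rho_i=a\psi_k(i/n)$. Let $Q_k$ be the joint law of the independent vectors
$$\Big(\eta_i,\ B_i,\ B_iU_i,\ B_i\big(\rho_{i+1}U_i+\sqrt{1-\rho_{i+1}^2}\,V_i\big)\Big),\qquad0\le i\le n.$$
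It differs from $Q_0$ at no more than $M$ indices, and these sets of indices are disjoint for different $k$. For a standard normal pair with correlation $\rho$, the likelihood ratio against independence has second moment $1/(1-\rho^2)$. Therefore $\mathbb E_0L_k^2\le(1+2pa^2)^M\le H$.

In case (ii), let $Q_k$ be the joint law of $\eta,U,V$ and the amplitudes $A_1,\dots,A_J$. Here $A_{k'}=f(Z_{k'})$ for $k'\ne k$, and $A_k=1$ if $k\ge1$. Then $L_k=H\,\mathbb I(A_k=1)$. These ratios are independent under $Q_0$ and have second moment $H$.

In both cases the listed variables determine the series through a map that does not depend on $k$. ∎

It suffices to prove the theorem for each of the four terms in $\varepsilon^-_{\rm tr}+\varepsilon^-_{\rm te}$ separately.

**Parameters for case (i).** Suppose $\log H=O(\log n)$, and put $x=\log H/(2n)$. For large $n$, the following choices satisfy (i) and give $\sigma\ge cx^\beta$.

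| Range | $M$ | $a$ | $p$ |
|---|---|---|---|
| $q\ge4$ | $\lfloor nx^{\beta/d}\rfloor$ | $h^d$ | $1$ |
| $3<q<4$ | $\lfloor nx^{\beta/d}\rfloor$ | $h$ | $h^{(d-1)/\theta}$ |
| $2<q\le3$ | $\lfloor2^{-N-3}n\rfloor$ | $h^d$ | $x$ |

In the first two rows, $\sigma=h^d$ and $hpa^2=h^{d/\beta}\le x$. In the last row, $h\asymp1$, $\sigma=h^dx^\theta$ and $hpa^2\le x$.

**Training terms.** Suppose $H^N\le J/4$. By independence of the $L_k$, the chi-square divergence of $J^{-1}\sum_{k\ge1}Q_k^{\otimes N}$ from $Q_0^{\otimes N}$ is at most $H^N/J\le1/4$. Consequently,
$$\operatorname{TV}\Big(J^{-1}\sum_{k=1}^JP_k^{\otimes N},\ P_0^{\otimes N}\Big)\le1/4.\tag{S14}$$
The same bound holds with fewer than $N$ copies.

Draw $k$ uniformly and consider two experiments. In the first, the class mechanisms are $(G^{(0)},G^{(k)})$ and all testing series belong to class 1. In the second, they are $(G^{(k)},G^{(0)})$ and all testing series belong to class 2.

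By (S14), each data law is within $1/4$ in total variation of the law under which every series comes from $G^{(0)}$. The two error probabilities thus sum to at least $1/2$. Some pair with $\Delta\ge c\sigma$ therefore has error probability at least $1/4$.

For the first term of (8), use the table with $H=n^{\beta/(2dN)}$ if $q>3$, and with $H=2$ if $q\le3$. In each case $H^N\le J/4$ for large $n$, and $\sigma\ge c\Lambda_n^{-1}(\log n/n)^\beta$.

For the second term, use (ii) with $M=\lfloor n^{1-\omega/\{d+\omega+1/(Nq)\}}\rfloor$ and $H=(J/4)^{1/N}$. Then
$$H^{1/q}M^{-\omega}\asymp h^{-1/(Nq)}(nh)^{-\omega}\asymp h^d.$$
Hence $\sigma\ge cn^{-d\omega/\{d+\omega+1/(Nq)\}}/\sqrt{\log n}$, which suffices.

**Testing terms.** Apply Lemma S1 with length $m$ and $H=2N_3$, and take $G^{(0)},G^{(1)}$ as the classes. Cauchy–Schwarz gives
$$\int\min(dP_0,dP_1)\ge\mathbb E_0\min(1,L_1)\ge\mathbb E_0\frac{L_1}{1+L_1}\ge\frac1{\mathbb E_0L_1(1+L_1)}\ge\frac1{3N_3}.$$
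Draw the testing labels independently and uniformly. Even with both mechanisms known, the Bayes error for one label is at least $1/(6N_3)$. The posterior factorizes, so any classifier recovers all labels with probability at most $\{1-1/(6N_3)\}^{N_3}\le e^{-1/6}<6/7$.

The table, with $m$ in place of $n$, gives $\sigma\ge c\{\log(eN_3)/m\}^\beta$. Case (ii) with $M=\lfloor m(N_3^{1/q}m^{-\omega})^{1/(d+\omega)}\rfloor$ gives $\sigma\ge c(N_3^{1/q}m^{-\omega})^{d/(d+\omega)}/\sqrt{\log m}$. Here $2\le M\le m/2$ for large $m$, because $\iota<q\omega$. This covers both terms of (9). ∎

### S5 Proof of Theorem 3

We first show that, uniformly in $t$ and $b$,
$$|\boldsymbol x|_\infty\le C|\Gamma^b(t)\boldsymbol x|_\infty.\tag{S15}$$
This is a standard Wiener-type bound, and we follow the localization argument of Sjöstrand (1995).

Extend $\boldsymbol x$ by zero to $\mathbb Z$. For an even integer $R$, let $\chi_u(i)=(1-|i-u|/R)_+$ and $X=\max_{u\in\mathbb Z}|\chi_u\boldsymbol x|_2$. The Euclidean norm of $\boldsymbol x$ on any $R$ consecutive indices is at most $2X$. For $1\le i\le b$,
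$$\{\Gamma^b(\chi_u\boldsymbol x)\}_i=\chi_u(i)(\Gamma^b\boldsymbol x)_i+\sum_l\gamma(t,|l|)\{\chi_u(i+l)-\chi_u(i)\}x_{i+l}.$$
The difference in braces is at most $1\wedge(|l|/R)$ in absolute value. As a function of $i$, it is supported on two intervals of at most $2R$ indices each. By (11),
$$\kappa X\le\sqrt{2R}\,|\Gamma^b\boldsymbol x|_\infty+4X\sum_l|\gamma(t,|l|)|\{1\wedge(|l|/R)\}.$$
By (S1), a fixed large $R$ makes the last term at most $\kappa X/2$. Since $|\boldsymbol x|_\infty\le X$, this proves (S15). By symmetry, the inverse of $\Gamma^b$ is also bounded in the $\ell_1$ operator norm, so $|\boldsymbol\phi(t)|_1\le C$.

For part (a), use the identity
$$\Gamma_1^b(\boldsymbol\phi_1-\boldsymbol\phi_2)=\boldsymbol\gamma_1^b-\boldsymbol\gamma_2^b-(\Gamma_1^b-\Gamma_2^b)\boldsymbol\phi_2.$$
With (S15) it gives $\sup_t|\boldsymbol\phi_1(t)-\boldsymbol\phi_2(t)|_\infty\le C\Delta$, and (a) follows. Applied to one mechanism at two times, it also gives $|\boldsymbol\phi(t)-\boldsymbol\phi(t')|_\infty\le C|t-t'|$.

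For part (b), take $N=1$ in the training argument of Appendix S3, and use Theorem 1 for $j>\sqrt n$. With probability at least $1-\alpha$, we have $|\widehat\gamma-\gamma|\le C\varepsilon_n^+$ at all grid times and all lags.

On this event, the objective in (12) at $\boldsymbol\phi(t)$ is at most $C\varepsilon_n^+$. Hence $|\widehat{\boldsymbol\phi}|_1\le C$ and $|\widehat\Gamma^b\widehat{\boldsymbol\phi}-\widehat{\boldsymbol\gamma}^b|_\infty\le C\varepsilon_n^+$. It follows that $|\Gamma^b(\widehat{\boldsymbol\phi}-\boldsymbol\phi)|_\infty\le C\varepsilon_n^+$. Now apply (S15). Restricting time to the grid changes $D^*(j)$ by at most $C/n$, so (b) follows.

For part (c), use the training constructions of Appendix S4 with $N=1$, in which $\sigma\to0$. By (S12), $\Gamma^b(t)$ is tridiagonal. A Neumann series gives $\phi_1(t)=\gamma(t,1)/\gamma(t,0)+O(\sigma^2)$, uniformly in $t$ and $b$.

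Thus $D^*(1)$ under each $G^{(k)}$, $k\ge1$, exceeds its value under $G^{(0)}$ by at least $\sigma(1-\bar f)/3-O(\sigma^2)\ge c\sigma$. Suppose an estimator had error below $c\sigma/2$ with probability above $3/4$ under all these mechanisms. Thresholding it would distinguish $P_0$ from the mixture with total error below $1/2$, contradicting (S14). One of the two training constructions has $\sigma\ge c\varepsilon_n^-$, which proves (c). ∎
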